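\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\P{\mathbb{P}}
\def\Lk{\mathcal{L}}
\def\sign{\operatorname{sign}}
\def\KL{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Query Complexity of Constrained Optimization\\ from Noisy Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth, strongly convex function is to be minimized over a convex set in $\R^n$ by comparing pairs of feasible points. A comparison of two values that differ by a small amount $\Delta$ beats a coin toss by at least $\mu|\Delta|^{\kappa-1}$. Jamieson, Nowak and Recht showed that accuracy $\epsilon$ requires order $n\,\epsilon^{-2(\kappa-1)}$ comparisons. Their algorithm has $n^{2\kappa-1}$ in place of $n$, and they left the constrained problem open. We show that on the worst convex set the correct factor is $n^{\max\{\kappa,\,3\kappa/2-1\}}$, up to logarithms, for every $\kappa>1$, when the oracle's reliability may depend on earlier queries. For $\kappa\le2$ this is also the answer on each individual set and for memoryless oracles. For $\kappa>2$ constraints make the problem polynomially harder, and our bounds for memoryless oracles are within a factor of about $\sqrt n$ of each other.
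\end{abstract}

\section{Introduction}

Many tuning problems have hard limits: proportions are nonnegative, and a device has a safe operating range. If the only feedback is a preference between two settings, then both settings must be realizable, and the optimizer cannot step outside the feasible set to estimate a derivative. Jamieson, Nowak and Recht \cite{jnr} introduced a model of noisy preferences for derivative-free optimization (DFO) and found how the error depends on the number of queries. They asked for the right dependence on the dimension, and for an algorithm that works under constraints.

We treat the two questions together. We give an algorithm that works on every convex set, queries only feasible points, and need not know the noise parameters. The minimizer may lie on the boundary. Its dimension exponent is smaller than the unconstrained exponent of \cite{jnr} for every noise exponent $\kappa>1$.

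We also prove a matching lower bound, which shows a change of behavior at $\kappa=2$, the value given by Gaussian noise. Up to that point the shape of the feasible set affects only logarithmic factors. Beyond it, a polytope with about $e^{\sqrt n}$ vertices is polynomially harder than $\R^n$.

\section{Problem formulation and background}

Let $\B\subseteq\R^n$, $n\ge2$, be a known closed convex set with nonempty interior. The class $\F_{\tau,L,\B}$ consists of the $\tau$-strongly convex functions on $\B$ with $L$-Lipschitz gradient. Write $x^*$ for the minimizer of $f$ over $\B$, and put $Q=L/\tau$. The \emph{error} of $x$ is $f(x)-f(x^*)$. All queries and the output must lie in $\B$.

\begin{description}
\item[Function comparison oracle.] Given $x,y\in\B$ with $\Delta=f(y)-f(x)$, the oracle returns $C_f(x,y)\in\{\pm1\}$. If $\Delta\neq0$, then
\begin{equation}\label{oracle}
\P\big(C_f(x,y)=\sign\Delta\mid\text{past}\big)\ \ge\ \tfrac12+\min\{\delta_0,\ \mu|\Delta|^{\kappa-1}\},
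\end{equation}
where $0<\delta_0\le1/2$, $\mu>0$ and $\kappa>1$.
\item[Memoryless oracle.] In addition, the law of the reply given the past depends only on the pair $(x,y)$.
\end{description}

The analysis in \cite{jnr} concerns memoryless oracles. The larger class also covers a respondent whose sensitivity adjusts to what has been shown before. Our algorithm handles the larger class, and each lower bound says which class it uses.

Most earlier work on the dimension is for noisy function evaluations, which correspond to $\kappa=2$. There Shamir \cite{shamir} proved a lower bound of order $n^2/\epsilon^2$. On general convex sets the regret bounds of Hazan and Levy \cite{hazanlevy} and Ito \cite{ito} give about $n^3/\epsilon^2$ queries, and Ito obtains $n^2/\epsilon^2$ when the minimizer is interior. For recent bounds without smoothness or strong convexity see \cite{rh,cubic}.

For comparisons, Kumagai \cite{kumagai} treats constraints when the reply probability is a fixed smooth function of $\Delta$. Saha, Koren and Mansour \cite{skm} allow that function to vanish to higher order, and their bound for smooth objectives again has the factor $n^{2\kappa-1}$. Chen, Scheinberg and Xiong \cite{csx} find the optimal cost of estimating a gradient from smooth comparisons without constraints. These works estimate derivatives through the reply probability, which \eqref{oracle} bounds only from one side.

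\section{Main results}

We use the notation
\[
p=\kappa-1,\qquad \gamma=\max\Big\{\kappa,\ \frac{3\kappa}{2}-1\Big\},\qquad
\mathsf r(a)=\Big(\frac{n^a}{\mu^2T}\Big)^{\frac1{2p}} .
\]
An error of $\mathsf r(a)$ after $T$ queries corresponds to a query complexity of $n^a/(\mu^2\epsilon^{2p})$. The bounds of \cite{jnr} are $\mathsf r(1)$ from below and, for $\B=\R^n$ only, $\mathsf r(2\kappa-1)$ from above.

\subsection{Query complexity with comparisons}

\begin{theorem}\label{lowerThm}
Let $L\ge2\tau$. There are $c>0$ and $n_0$, depending only on $\kappa$, with the following property. In each case below, every randomized procedure making $T$ queries has at least the stated error with probability at least $1/2$, for some $f\in\F_{\tau,L,\B}$ and some oracle satisfying \eqref{oracle}.
\begin{enumerate}
\item[(a)] Let $\kappa\le2$ and $n\ge8$. On every $\B$, for all sufficiently large $T$, the error is $c\,\mathsf r(\gamma)$, with a memoryless oracle.
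\item[(b)] Let $\kappa\ge2$, $n\ge n_0$ and $n^\gamma\le T\le\exp(n^{1/5})$. There is a polytope $\B$ on which the error is $c\,\mathsf r(\gamma)/\log T$.
\item[(c)] Under the hypotheses of (b), there is a polytope on which the error is $c\,\mathsf r(\gamma_0)/\log T$ with a memoryless oracle, where $\gamma_0=\max\{\kappa,\frac32(\kappa-1)\}$.
\end{enumerate}
\end{theorem}

As with the cube used in \cite{jnr}, the polytope depends on $T$ and the other parameters. The next result matches (a) and (b).

\begin{theorem}\label{upperThm}
There is an algorithm with the following guarantee. It is given $\B,\tau,L,T$, a point $x_0\in\B$, a bound $G_0\ge\|\nabla f(x_0)\|$, and numbers $\delta\in(0,1)$ and $0<\epsilon<e_0:=G_0^2/(2\tau)$. It is not given $\kappa$, $\mu$ or $\delta_0$. Put
\[
\ell=C_0+\log\frac{nQe_0}{\epsilon\delta},\qquad P=(Q\ell)^{C},
\]
where $C_0,C$ are absolute constants. For every $f\in\F_{\tau,L,\B}$, every oracle satisfying \eqref{oracle} and every $T\ge Pn/\delta_0^2$, it makes at most $T$ queries, and with probability at least $1-\delta$ its output satisfies
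\[
f(\widehat x_T)-f(x^*)\ \le\ \epsilon+P\Big(\frac{P\,n^{\gamma}}{\mu^2T}\Big)^{\frac1{2(\kappa-1)}} .
\]
If $\B=\R^n$, a variant achieves this with $\kappa$ in place of $\gamma$.
\end{theorem}

Thus, for bounded $Q$ and up to logarithms, the worst-case query complexity under \eqref{oracle} is $n^\gamma/(\mu^2\epsilon^{2(\kappa-1)})$. Constraints raise the exponent exactly when $\kappa>2$. For memoryless oracles the exponent is $\kappa$ when $\kappa\le2$, which is the range that \cite{jnr} obtains from additive noise. For memoryless oracles with $\kappa>2$ we do not determine it: it lies between $\gamma_0$ and $\gamma\le\gamma_0+\frac12$.

\subsection{Query complexity with evaluations}

Comparing two evaluations with Gaussian noise of variance $\sigma^2$ gives an oracle with $\kappa=2$ and $\mu$ of order $1/\sigma$ \cite[Appendix~A]{jnr}. Theorem~\ref{upperThm} then gives error $\widetilde O(n\sigma/\sqrt T)$, the order of the lower bound in \cite{shamir}. So a procedure that keeps only the outcomes of comparisons loses no power of the dimension, even under constraints.

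\section{Lower bounds}

Here $c,C>0$ depend only on $\kappa$. We draw $f$ at random from a family on which one pair $(x_0,G_0)$ is valid, so we may assume that the procedure is deterministic. We use the data processing inequality in the following form. If an event has probability at most $e^{-b}$ under a law $R$, then its probability under a law $R'$ is at most
\begin{equation}\label{fano}
\big(\KL(R'\|R)+\log2\big)/b .
\end{equation}

\subsection{Proof of Theorem \ref{lowerThm} for $\kappa\le2$}

Following Shamir \cite{shamir}, we perturb a quadratic only near its minimum. Assume that $0$ is interior to $\B$, and let $\theta$ be uniform on $\{\pm n^{-1/2}\}^n$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
\[
f_\theta(x)=\tfrac32\tau\Big(\tfrac12\|x\|^2-c_0r\,\chi(\|x\|/r)\ip\theta x\Big).
\]
For a small absolute $c_0$ the Hessian lies between $\tau I$ and $2\tau I$. For small $r$ the minimizer $c_0r\theta$ lies in $\B$. Put $\epsilon=6c_0\tau r^2$. Every queried difference has the form $\Delta_\theta=D+\epsilon\ip\theta v$, where $D$ and $v$ depend only on the query and $\|v\|\le1$.

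Let $s=\epsilon/\sqrt n$ and $\omega=4\mu s^{p-1}$, and choose $r$ so that $T\mu^2s^{2p}=cn$. If $|D|>\epsilon$, the oracle returns $\sign D$, which is correct. Otherwise it returns $+1$ with probability
\[
\tfrac12+\tfrac12\tanh(\omega\Delta_\theta)+\mu s^p\sign\Delta_\theta .
\]
For $T\ge Cn^2$ we have $\omega|\Delta_\theta|\le1/8$, and this probability lies in $[\frac14,\frac34]$. The advantage is at least $\mu(s^{p-1}|\Delta_\theta|+s^p)\ge\mu|\Delta_\theta|^p$, since $p\le1$. So \eqref{oracle} holds.

Let $R'_\theta$ be the law of the replies, and let $R_\theta$ be their law when the last term is deleted. Then $\KL(R'_\theta\|R_\theta)\le CT\mu^2s^{2p}$. The law $R_\vartheta$ makes sense for all $\vartheta\in\R^n$. Let $\bar R$ be its mixture over $\vartheta\sim N(0,100I/n)$.

We bound $\bar R$ as in \cite{kakadeng}. Change the mixing law to $N(\theta,100I/n)$, apply Jensen's inequality, and use $(\log\cosh)''\le1$. For every possible transcript this gives
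\[
\log\bar R\ \ge\ \E_{\vartheta\sim N(\theta,100I/n)}\log R_\vartheta-\frac n{200}\ \ge\ \log R_\theta-50T\omega^2s^2-\frac n{200}.
\]
Hence $\KL(R'_\theta\|\bar R)\le n/100$ if $c$ is small.

If the output $\widehat x$ is independent of $\theta$, Hoeffding's inequality gives $\P(\ip{\widehat x}\theta>\|\widehat x\|/\sqrt2)\le e^{-n/4}$. By \eqref{fano} the true probability of this event is below $1/2$. Outside it, $\|\widehat x-x^*\|\ge c_0r/\sqrt2$, so the error is at least $c\epsilon$, which is of order $\mathsf r(\kappa)$. \qed

\subsection{A hard polytope}

Now let $p\ge1$. For a large constant $C_1$ put
\[
\ell=\log T,\qquad m=\Big\lfloor\frac{\sqrt n}{C_1\ell}\Big\rfloor,\qquad\lambda=\frac1m,\qquad N=\lceil e^m\rceil .
\]
Since $\ell\le n^{1/5}$, the number $N$ exceeds any fixed power of $T$ for large $n$. Draw independent \emph{atoms} $a_1,\dots,a_N\sim N(0,I/n)$, and let $K=\operatorname{conv}\{\pm a_i\}$. The objective will decrease along one unknown atom. We arrange that identifying this atom takes about $m$ bits, while the function values carry a signal of only $\sqrt{\lambda/n}\approx n^{-3/4}$.

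\begin{lemma}\label{atoms}
With probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(i)] every atom has norm at least $0.9$, and every matrix formed from $m$ distinct atoms has operator norm at most $2$;
\item[(ii)] in every sequence of $200m$ distinct atoms, fewer than $100m$ have a projection longer than $\sqrt\lambda/8$ onto the span of their predecessors.
\end{enumerate}
\end{lemma}
\begin{proof}
Each condition in (i) fails with probability at most $e^{-cn}$. There are at most $N+N^m$ of them, and $m^2\le n/C_1^2$.

In (ii), given the predecessors, $n$ times the squared projection is chi-squared with fewer than $200m$ degrees of freedom. It exceeds $n/(64m)$ with probability at most $2^{100m}e^{-n/(256m)}\le e^{-3m}$. A union bound over sequences and sets of positions gives $(2N)^{200m}e^{-300m^2}\to0$.
\end{proof}

Assume these properties. For $g\in\R^n$, let $b_i(g)$ be $\ip g{a_i}$ clipped to $[-\lambda,\lambda]$, and define
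\begin{equation}\label{Fdef}
F_x(g)=\ip gx+\max\Big\{\ip zx-\tfrac12\|z\|^2\ :\ |\ip z{a_i}+b_i(g)|\le2\lambda\ \text{ for all }i\Big\}.
\end{equation}
The maximizer $z$ is the projection of $x$ onto a polyhedron containing $0$. So the maximum is convex in $x$ with $1$-Lipschitz gradient, and it lies in $[0,3\lambda]$ for $x\in K$. The hard functions are
\[
f_\theta(x)=\tfrac12\|x\|^2+F_x(a_\theta),\qquad\theta\text{ uniform on }\{1,\dots,N\}.
\]
They belong to $\F_{1,2,K}$ and satisfy
\begin{equation}\label{gap}
f_\theta(x)\ge\ip{a_\theta}x,\qquad f_\theta(-a_\theta)\le-0.4+3\lambda .
\end{equation}
On $\B=\sqrt{\epsilon/\tau}\,K$ the function $\epsilon f_\theta(x\sqrt{\tau/\epsilon})$ belongs to $\F_{\tau,L,\B}$. We work on $K$, where the required advantage becomes $\mu\epsilon^p|\Delta|^p$.

The next lemma shows that the second term of \eqref{Fdef} cancels most of the dependence of the first on $g$. It also shows that few atoms matter at any one point. Let
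\[
\mathcal Z=\{z:\ \|z\|\le3\sqrt\lambda,\ \ |\ip z{a_i}|\le3\lambda\text{ for all }i\}.
\]

\begin{lemma}\label{local}
For each $x\in K$ there are a set $S(x)$ of fewer than $200m$ atoms and a Lipschitz function $\widetilde F_x:\R^n\to[-\lambda,4\lambda]$, determined by $x$ and the vectors in $S(x)$, such that:
\begin{enumerate}
\item[(i)] $\widetilde F_x=F_x$ on $\mathcal G_x=\{g:|\ip gu|\le\lambda\text{ for all }u\in S(x)\cup\{x\}\}$;
\item[(ii)] $\nabla\widetilde F_x(g)\in\mathcal Z$ for almost every $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sampling from a convex representation of $x$ (Maurey's argument) gives an average $x'$ of $m$ signed atoms with $\|x-x'\|\le2\sqrt\lambda$. Start $S$ with these atoms, and let $\Pi$ be the projection onto the current span of $S$. As long as possible, append an atom $a\notin S$ with
\[
|\ip a{x-\Pi x}|>\lambda/2\qquad\text{or}\qquad\|\Pi a\|>\sqrt\lambda/8 .
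\]
Initially $\|x-\Pi x\|^2\le4\lambda$, and a step of the first kind lowers this by at least $\lambda^2/16$. So there are at most $64m$ such steps. By Lemma~\ref{atoms}(ii), the process stops with $|S|<200m$.

Let $z$ be the maximizer in \eqref{Fdef} when only the constraints from $S$ are kept. Then
\[
\|z\|^2\le\ip zx\le3\lambda+2\sqrt\lambda\,\|z\|,
\]
so $\|z\|\le3\sqrt\lambda$. Also $z-\Pi z=x-\Pi x$. Hence $|\ip za|\le\lambda/2+3\lambda/8$ for every atom $a\notin S$. Thus $z$ satisfies the omitted constraints, and $z\in\mathcal Z$.

For $g\in\mathcal G_x$ no clipping occurs on $S$. Substituting $y=g+z$ gives
\[
F_x(g)=\max\Big\{\ip yx-\tfrac12\|y-g\|^2:\ |\ip ya|\le2\lambda\text{ for }a\in S\Big\}.
\]
The right side is concave and differentiable in $g$. On $\mathcal G_x$ its gradient is $z\in\mathcal Z$ and its value lies in $[-\lambda,4\lambda]$. Let $\widetilde F_x$ be the infimum of its tangent planes at points of $\mathcal G_x$, clipped to $[-\lambda,4\lambda]$. Then (i) holds. Moreover $|\widetilde F_x(g)-\widetilde F_x(g')|\le\max_{z\in\mathcal Z}\ip z{g-g'}$, which gives (ii) because $\mathcal Z$ is closed and convex.
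\end{proof}

\subsection{Proof of Theorem \ref{lowerThm} for $\kappa\ge2$}

\paragraph{The oracle.}
Let $\phi(u)=|u|^p\sign u$ and $\alpha=2^p\mu\epsilon^p$. For each query the oracle chooses a \emph{center} $h\in[-3,3]$ and returns $+1$ with probability
\begin{equation}\label{link}
\tfrac12+\alpha\big(\phi(\Delta-h)+\phi(h)\big).
\end{equation}
The function $\phi$ is odd and increasing, and $|\phi(u)-\phi(v)|\ge2^{1-p}|u-v|^p$. So \eqref{oracle} holds for any choice of $h$. We have $|\Delta|\le11$, so \eqref{link} lies in $[\frac14,\frac34]$ when $\alpha\le c$. The reply is least sensitive to $\Delta$ near $h$, and we put $h$ where $\Delta$ is expected to be.

\paragraph{A Gaussian experiment.}
By Maurey's argument, each $x\in K$ is within $2/T^2$ of an average $[x]$ of $T^4$ signed atoms. Consider an auxiliary experiment in which $g\sim N(0,I/n)$ and a query $(x,y)$ is answered by \eqref{link} with $\Delta$ replaced by
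\[
\widetilde\Delta(g)=\tfrac12\|[y]\|^2-\tfrac12\|[x]\|^2+\widetilde F_{[y]}(g)-\widetilde F_{[x]}(g).
\]
This function takes values in a subinterval of $[-3,3]$ of length $10\lambda$. We consider three settings.
\begin{center}
\begin{tabular}{lll}
(b) & $h$ solves $\E[\phi(\widetilde\Delta(g)-h)\mid\text{past}]=0$, & $\alpha^2T=c\,n^pm^{p+1}$;\\[2pt]
(c1) & $h=\E\widetilde\Delta(g)$ under the prior, & $\alpha^2T=c\,nm^{2p}$;\\[2pt]
(c2) & $h=\E\widetilde\Delta(g)$ under the prior, & $\alpha^2T=c\,(nm)^p$.
\end{tabular}
\end{center}
Each center is a function of the queries and earlier replies, and the real oracle uses the same function. In (c1) and (c2) it is memoryless. Since $T\ge n^\gamma$, the number $\alpha$ is small. The three values of $\epsilon$ are at least $c/\ell$ times $\mathsf r(\gamma)$, $\mathsf r(\kappa)$ and $\mathsf r(3p/2)$ respectively. It therefore suffices to show that the error on $K$ is at least $1/3$ with probability at least $1/2$.

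For a transcript $H\in\{\pm1\}^T$, let $\Lk_H(g)$ be its likelihood in the auxiliary experiment, and let $\bar\Lk_H$ be the prior mean of $\Lk_H(g)$. Let $\mathcal G_H$ be the intersection of the sets $\mathcal G_{[x]}$ over all queried points and the output.

\begin{lemma}\label{gauss}
In each setting, with probability at least $0.9$ in the auxiliary experiment, $g\in\mathcal G_H$ and $\Lk_H(g)\le e^{m/10}\bar\Lk_H$.
\end{lemma}
\begin{proof}
Write $e_t=\widetilde\Delta_t(g)-h_t$. If $H$ were independent of $g$, the second condition would fail with probability at most $e^{-m/10}$, by Markov's inequality. The first would fail with probability $o(1)$, since $\mathcal G_H$ is defined by $e^{C\ell}$ vectors of norm at most $2$.

In (c2), compare with the experiment whose reply probability is $\frac12+\alpha\phi(h)$, in which $H$ is independent of $g$. The function $\widetilde\Delta$ is $6\sqrt\lambda$-Lipschitz. By Gaussian concentration, the divergence of that experiment from ours is at most $C\alpha^2T(\lambda/n)^p$. Pinsker's inequality finishes this case. We treat (b) and (c1) in three steps.

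\emph{Information.} The score is
\[
\nabla\log\Lk_H(g)=Z_T,\qquad Z_t=\sum_{k\le t}\xi_kD_k,\qquad D_k=\nabla\widetilde\Delta_k(g)\in2\mathcal Z .
\]
Given $g$, the $D_k$ are predictable and the $\xi_k$ are martingale differences with $|\xi_k|\le4p\alpha|e_k|^{p-1}$. Put $V=\sum_t\E\xi_t^2$. Applying the Gaussian logarithmic Sobolev inequality to each posterior, as in \cite{aras}, gives
\begin{equation}\label{lsi}
I(g;H)\le\frac1{2n}\E\|Z_T\|^2\le\frac{18\lambda V}n .
\end{equation}
In (c1) we have $|e_t|\le10\lambda$, so $V\le C\alpha^2T\lambda^{2p-2}$.

In (b), put $u=T^{-1}\sum_t\E|e_t|^{2p}$. The reply probability differs from its posterior mean by $\alpha\phi(e_t)$. So the chain rule and Pinsker's inequality give $I(g;H)\ge2\alpha^2Tu$. H\"older's inequality gives $V\le C\alpha^2Tu^{1-1/p}$. Together with \eqref{lsi}, these force $u\le C(\lambda/n)^p$, and so $V\le C\alpha^2T(\lambda/n)^{p-1}$.

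In both settings $V\le c'nm^2$, where $c'\le1$ is as small as we wish. Thus $I(g;H)\le18c'm$. By \eqref{fano}, the second condition fails with probability at most $0.05$.

\emph{The score is small along every atom.} Let $J_t$ be the set of $m$ atoms with the largest values of $|\ip{Z_t}a|$. By Lemma~\ref{atoms}(i), any other atom has $|\ip{Z_t}a|\le2\sqrt\lambda\|Z_t\|$. Splitting the sum at the first time an atom enters some $J_t$, we get
\[
\max_i|\ip{Z_T}{a_i}|\le2\sqrt\lambda\max_t\|Z_t\|+6\lambda\max_t|\xi_t|+\max_t\max_{a\in J_t}|\ip{Z_T-Z_t}a| .
\]
The first two terms have mean at most $C\lambda\sqrt V$, using Doob's inequality for the first. Since $J_t$ is known at time $t$ given $g$, the third is the sup norm of a martingale in $\R^{Tm}$ whose $k$th increment has sup norm at most $6\lambda|\xi_k|$. Martingale differences $X_k$ in $\R^d$ satisfy Nemirovski's inequality $\E\|\sum X_k\|_\infty^2\le C\log d\sum\E\|X_k\|_\infty^2$. Hence
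\begin{equation}\label{score}
\E\max_{x\in K}\ip{Z_T}x\le C\lambda\sqrt{V\ell}\le C\sqrt{n\ell}.
\end{equation}

\emph{No correlated atom is found.} Let $\mathcal U\subset K$ consist of the vectors defining $\mathcal G_H$ and their negatives. Put $M(g)=n^{-1/2}\log\sum_{v\in\mathcal U}e^{\sqrt n\ip gv}$. Then
\[
\nabla M\in K,\qquad\operatorname{tr}\nabla^2M\le4\sqrt n,\qquad
\ip g{\nabla M}\ge\max_{v\in\mathcal U}\ip gv-\frac{\log|\mathcal U|}{\sqrt n}.
\]
Given $H$, the density of $g$ is proportional to $\Lk_H(g)e^{-n\|g\|^2/2}$. Integration by parts yields
\[
n\,\E\ip g{\nabla M}=\E\operatorname{tr}\nabla^2M+\E\ip{Z_T}{\nabla M}.
\]
With \eqref{score}, this gives $\E\max_{v\in\mathcal U}\ip gv\le C\ell/\sqrt n$, where $C$ does not depend on $C_1$. For large $C_1$ this is at most $\lambda/20$, and Markov's inequality completes the proof.
\end{proof}

\paragraph{From a Gaussian vector to a random atom.}
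The procedure knows the atoms, so we cannot simply replace $g$ by $a_\theta$. However, by Lemma~\ref{local} each likelihood involves few atoms. This permits a sample compression argument in the manner of \cite{lw}.

A \emph{description} lists $2T+1$ rounded points by their signed indices, a set of fewer than $200m$ indices for each point, $T$ replies, $T$ centers from a grid of mesh $T^{-2}$ in $[-3,3]$, and an integer $j$ with $|j|\le2T+m$. Through the formulas above it determines a likelihood $\Lk$ and a set $\mathcal G$. Let $w(g)$ be $2^{-j}\Lk(g)\mathbf 1_{\mathcal G}(g)$ clipped to $[0,1]$.

There are at most $\exp(T^C)$ descriptions, and each $w$ depends on at most $T^C$ atoms. Condition on those atoms and apply Hoeffding's inequality to the others. Except with probability $e^{-\sqrt N}$,
\begin{equation}\label{unif}
\frac1N\sum_{i}w(a_i)\ge\E_g w(g)-2N^{-1/4}.
\end{equation}
We may therefore fix atoms that satisfy Lemma~\ref{atoms}, and \eqref{unif} for all descriptions. This choice does not depend on the procedure.

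For each $H$ choose $j$ with $e^{m/10}\bar\Lk_H\le2^j<2e^{m/10}\bar\Lk_H$. It is in the allowed range because $\bar\Lk_H\ge4^{-T}$. Rounding the centers changes $\Lk_H$ by a factor $1+O(1/T)$. If $a_\theta\in\mathcal G_H$, each real difference is within $C/T^2$ of $\widetilde\Delta_t(a_\theta)$, so the real likelihood of $H$ is $(1+O(1/T))\Lk_H(a_\theta)$. Multiply \eqref{unif} by $2^j$, sum over $H$, and apply Lemma~\ref{gauss}. In the real experiment,
\[
\P(a_\theta\in\mathcal G_H)\ \ge\ 0.9-O(1/T)-4e^{m/10}N^{-1/4}\ \ge\ \tfrac12 .
\]
On this event $\ip{a_\theta}{\widehat x}\ge-2\lambda$. By \eqref{gap}, the error is at least $1/3$. \qed

\section{Upper bounds}

The algorithm repeatedly finds a good feasible direction and takes a short step along it. To find the direction, it converts comparisons into numbers by bisection along one line segment, and then regresses these numbers on random feasible points. Many points are measured coarsely and few are measured finely.

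From now on $\ell$ is as in Theorem~\ref{upperThm}, the constants $c,C$ are absolute, and $a\lesssim b$ means $a\le\ell^Cb$. Let $m$ be the power of two in $[\sqrt n,2\sqrt n)$. For \emph{levels} $j=0,\dots,J=\log_2m$ put
\[
N_j=m^22^{-j},\qquad s_j=\sqrt{N_j}/m^2 .
\]
Thus $s_0=1/m$ and $s_J=m^{-3/2}$. A comparison has \emph{tolerance} $s$ if it is correct whenever the two values differ by more than $s$. Otherwise it may depend on the past in any way. A knockout tournament among $k$ points loses at most $s\lceil\log_2k\rceil$ in value.

\subsection{Finding a direction}

\begin{theorem}\label{dirThm}
Let $K\ni0$ be a convex body of diameter $1$, and let $0<\beta\le1$. Suppose that on $20Q\ell^2K$ the function $F$ is $(\beta/Q)$-strongly convex, has $\beta$-Lipschitz gradient, and satisfies $\|\nabla F\|\le e^{4\ell}$. There is a procedure that queries only this set, makes $\lesssim N_j$ comparisons of tolerance $s_j$ for each $j$, and returns $v\in K$ such that, with probability at least $1/3$,
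\[
\ip{\nabla F(0)}v\le\min_{u\in K}\ip{\nabla F(0)}u+E,\qquad E=Q\ell^C .
\]
If $K$ is a ball and $\beta=1$, level $0$ alone suffices.
\end{theorem}

The proof is in Appendix~\ref{app}. We may assume that $E\ge20Q\ell^2$.

\subsection{Descent}

We use the local conditional gradient step of Garber and Hazan \cite{gh}. Suppose $x$ has error at most $e$, where $\epsilon\le e\le e_0$. Put $R=\sqrt{2e/\tau}$. The set $S=\{y\in\B:\|y-x\|\le R\}$ contains $x^*$. Let $D$ be its diameter, and define
\[
\rho=\frac1{32QE},\qquad\nu=4L\rho^2R^2=\frac e{128QE^2},\qquad K=\frac{S-x}D,\qquad F(u)=\frac{f(x+\rho Du)}\nu .
\]
Then $F$ is defined on $K/\rho$ and has the required curvature with $\beta=D^2/(4R^2)$. Points of $S$ are within $3G_0/\tau$ of $x_0$, so $\|\nabla f\|\le4QG_0$ on $S$. Hence $\|\nabla F\|\le2\sqrt{e_0/e}/\rho\le e^{4\ell}$.

When the procedure of Theorem~\ref{dirThm} succeeds,
\[
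\ip{\nabla f(x)}{Dv}\le\ip{\nabla f(x)}{x^*-x}+E\nu/\rho\le f(x^*)-f(x)+e/4 .
\]
Put $\eta=1/(4Q)$. The feasible point $x+\eta Dv$ then has error at most
\[
(1-\eta)e+\eta e/4+L\eta^2R^2/2=(1-\eta/2)e .
\]
Run the procedure $C\ell$ times, and select among the resulting points by a tournament at the last level. The tournament loses at most $\ell\nu\le\eta e/4$. Except with probability $e^{-3\ell}$, the winner has error at most $(1-\frac1{16Q})e$.

By strong convexity, $x_0$ has error at most $e_0$. The algorithm applies this step with $e=e_0(1-\frac1{16Q})^k$ for $k=0,1,\dots$, as long as $e\ge\epsilon$. It returns the winner of a last-level tournament among all $O(Q\ell)$ iterates.

\subsection{Handling errors: proof of Theorem \ref{upperThm}}

For some $P_1=(Q\ell)^C$, the whole algorithm makes at most $P_1N_j/(J+1)$ comparisons of level $j$. Implement each as the majority of $\lfloor T/(P_1N_j)\rfloor$ oracle replies. This respects the budget and uses no noise parameter.

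Let $P_2=C\ell P_1$, and suppose $T\ge P_2m^2/\delta_0^2$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta/2$ every vote of level $j$ has tolerance $(P_2N_j/(\mu^2T))^{1/(2p)}$ for $f$. In the analysis we correct any vote that violates its tolerance at the moment it is cast. This changes the run with probability at most $\delta/2$. Now
\[
N_js_j^{-2p}=m^{4p}N_j^{1-p}\le\max\{m^{2p+2},m^{3p+1}\}=m^{2\gamma}.
\]
So the tolerance at level $j$ is at most $\nu_*s_j$, where $\nu_*=(P_2m^{2\gamma}/(\mu^2T))^{1/(2p)}$.

Every step with $\nu\ge\nu_*$ therefore meets the hypotheses of Theorem~\ref{dirThm}. With probability at least $1-\delta/2$ all these steps succeed, and then some iterate has error at most $\max\{\epsilon,128QE^2\nu_*\}$. The final tournament loses at most $C\ell\nu_*$. Since $m^{2\gamma}\le4\cdot8^pn^\gamma$, the bound follows.

If $\B=\R^n$, then $K$ is a ball and $\beta=1$. Only level $0$ is used, and $N_0s_0^{-2p}=m^{2\kappa}$. \qed

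\section{Conclusion}

Under \eqref{oracle}, the dimension exponent for smooth, strongly convex optimization over the worst convex set is $\max\{\kappa,3\kappa/2-1\}$. The lower bound for $\kappa>2$ uses the oracle's memory only to choose the center in \eqref{link}. We do not know whether memory is necessary, and the memoryless exponent for $\kappa>2$ is located only within an interval of length at most $1/2$. We have not optimized the logarithms or the dependence on $L/\tau$, and we make no claim about running time.

\appendix

\section{Upper bounds: proof of Theorem \ref{dirThm}}\label{app}

Write $\|u\|_*=\max_{v\in K-K}\ip uv$, so that $\|u\|_*\le\|u\|$. We will estimate a positive multiple of $\nabla F(0)$ in this norm. If the procedure is ever about to query an infeasible point, it stops and returns $0$.

``With high probability'' (w.h.p.) means except with probability $e^{-C'\ell}$, for an absolute $C'$ as large as needed. Multiplicative constants may depend on $C'$, but powers of $\ell$ do not. We take $C_0$, and hence $\ell$, large compared with these constants. We use the standard symmetrization and contraction inequalities \cite{lt} and the matrix Chernoff bounds \cite[Theorem~5.1.1]{tropp}.

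A function with $\beta$-Lipschitz gradient on a convex body extends to $\R^n$ with $3\beta$-Lipschitz gradient \cite{legruyer}. For the analysis we extend $F$ in this way.

\subsection{Random probes}

We use two facts about convex bodies. First, let $\bar x$ and $\Gamma$ be the mean and covariance of the uniform law on $K$, and let $\xi$ be standard Gaussian. The gauge of $K-\bar x$ at $\Gamma^{1/2}\xi$ is $1$-Lipschitz in $\xi$ and has mean at most $C\log n$. Also $\E\|\Gamma^{-1/2}\xi\|_*\le Cn\log^2n$. These statements are Corollary~1.7 and inequalities (10) and (11) of Bizeul and Klartag \cite{bk}. The last bound is due to Milman \cite{milman}.

Let $Z\sim N(0,\Sigma_1)$, where $\Sigma_1^{-1}=\ell^4\Gamma^{-1}+nI$. The mean of a convex function of a centered Gaussian increases with the covariance. Together with Gaussian concentration this gives
\begin{equation}\label{gaussprobe}
\Sigma_1\preceq I/n,\qquad\bar x\pm Z\in K\ \text{ w.h.p.},\qquad\E\|\Sigma_1^{-1/2}\xi\|_*\lesssim m^2 .
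\end{equation}

Second, by the Kiefer--Wolfowitz theorem \cite{kw}, there is a law on $K$ under which the second moment matrix $M$ of $(1,a)$ satisfies $(1,x)^\top M^{-1}(1,x)\le n+1$ for all $x\in K$. By matrix Chernoff, some sample $\mathcal A$ of $Cn\log n$ points from this law has second moment matrix at least $M/2$. Let $\bar a$ and $\Sigma_2$ be the mean and covariance of $\mathcal A$. Then
\begin{equation}\label{design}
\|\Sigma_2^{-1/2}v\|\le Cm\qquad(v\in K-K).
\end{equation}

An \emph{increment} is a vector $(a-\bar a)/m$ with $a\in\mathcal A$. A \emph{probe} is $U=Z+y_1+\dots+y_m$, where the $y_i$ are uniform increments and all terms are independent. Its covariance is $\Sigma=\Sigma_1+\Sigma_2/m$. Put $W=\Sigma^{-1}U$.

\begin{lemma}\label{width}
We have $\|\Sigma^{-1/2}v\|\le Cm^{3/2}$ for $v\in K-K$. For $k\ge m$ independent copies $W_t$ and independent uniform signs $\varepsilon_t$,
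\[
\omega(k):=\E\Big\|\frac1k\sum_{t\le k}\varepsilon_tW_t\Big\|_*\lesssim\frac{m^2}{\sqrt k}.
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{design}. Since $W$ is centered, the signs can be removed at the cost of a factor $2$. The Gaussian part of $\sum W_t$ has covariance at most $k\Sigma_1^{-1}$, so \eqref{gaussprobe} bounds it.

The rest is a sum of $km$ independent centered vectors $\Sigma^{-1}y_i$. At the cost of a constant factor, multiply them by independent standard Gaussians. Given the $y_i$, the sum is then Gaussian with covariance at most $\Theta\Sigma_1^{-1}$, where $\Theta=\|\sum_i\Sigma^{-1/2}y_iy_i^\top\Sigma^{-1/2}\|$. Since $\|\Sigma^{-1/2}y_i\|^2\le Cm$, matrix Chernoff gives $\E\Theta\le2k+Cm\log n\lesssim k$.
\end{proof}

\begin{lemma}\label{affine}
For each $z$ there is an affine function $A$ with slope $\bar g$, where $\|\bar g-\nabla F(z)\|\le3\beta$, such that w.h.p.
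\[
|F(z+u)-A(u)|\le C\beta\ell/m
\]
at $u=\pm Z$, at $u=U$, and at $u=U+y$ for every increment $y$.
\end{lemma}
\begin{proof}
Let $\bar g=\E\nabla F(z+Z)$ and $r(u)=F(z+u)-\ip{\bar g}u$. W.h.p.\ $Z$ lies in the ball of radius $C\sqrt\ell$, on which $r$ is $C\beta\sqrt\ell$-Lipschitz. Since $\Sigma_1\preceq I/n$, w.h.p.\ $r(\pm Z)$ is within $C\beta\ell/m$ of a constant.

Let $Y=\sum y_i$ or $Y=y+\sum y_i$. By bounded differences, $\|Y\|\le C\sqrt{\ell/m}$ w.h.p. Also
\[
r(Z+Y)=r(Z)+\ip{\nabla r(Z)}Y+O(\beta\|Y\|^2).
\]
Given $Y$, the middle term is centered and $3\beta\|Y\|$-Lipschitz in $Z$. So it too is $O(\beta\ell/m)$ w.h.p.
\end{proof}

\subsection{Line search}

We construct a segment that is short, so that $F$ is nearly linear on it, and steep, so that it spans the values of $F$ at the probes.

\paragraph{A base point.}
Fix $w\in K$ with $\|w\|\ge1/2$. Choose $z_0\in\{0,16Q\ell^2w\}$ by a fair coin, and put
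\[
g=\nabla F(z_0),\qquad\mathcal A'=\mathcal A\cup\{0,w\},\qquad\Lambda=\max_{a,a'\in\mathcal A'}\ip g{a-a'} .
\]
Then $\|g-\nabla F(0)\|\le16Q\ell^2$. By strong convexity, the two possible values of $\ip gw$ differ by at least $4\beta\ell^2$. So $\Lambda\ge2\beta\ell^2$ with probability at least $1/2$.

We may assume $\|\nabla F(0)\|_*\ge Q\ell^3$, since otherwise any output is acceptable. Then \eqref{design} gives $\ell^3/2\le\|g\|_*\le Cm\Lambda$. From now on we condition on the good outcome of the coin, for which
\begin{equation}\label{Lambda}
\Lambda\ge\ell^2(\beta+1/m).
\end{equation}

\paragraph{A direction.}
Run two level-$0$ tournaments on $z_0+\mathcal A'$, one for the largest value and one for the smallest. Their winners $z_0+a^\pm$ satisfy $\ip g{a^+-a^-}\ge\Lambda-\beta-C\ell/m\ge\Lambda/2$.

Next draw copies $Z_1,\dots,Z_m$ of $Z$. Compare the two points $z_0+\bar x\pm Z_i$ at level $J$, and let $\sigma_i$ be the sign of the one reported larger. By Lemma~\ref{affine}, w.h.p.
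\begin{equation}\label{orient}
\sigma_i\ip g{Z_i}\ge|\ip g{Z_i}|-C\beta\ell/m-m^{-3/2}.
\end{equation}
By \eqref{Lambda}, the loss is at most $C\Lambda/(\ell\sqrt m)$. Define
\[
d=\frac1m\sum_i\sigma_iZ_i+\frac{a^+-a^-}{2\sqrt m},\qquad\lambda=\ip gd .
\]
With probability $0.99$, the average of the $|\ip g{Z_i}|$ is at least $c\|\Sigma_1^{1/2}g\|$, and the matrix with columns $Z_i$ has norm at most $C$. In that case
\begin{equation}\label{ruler}
\lambda\ge c\big(\|\Sigma_1^{1/2}g\|+\Lambda/\sqrt m\big),\qquad\|d\|\le C/\sqrt m .
\end{equation}

\paragraph{The segment.}
Let $x'=\bar x+(a^++a^-)/2$. W.h.p.\ $x'+td\in2K$ for $|t|\le1$. Put $z=z_0+\ell x'+\bar x+2\bar a$. For a fresh probe $U$, w.h.p.\ all points $z+U+y+td$, with $|t|\le\ell$ and $y$ an increment or zero, lie in $z_0+(2\ell+3)K$. They are therefore feasible.

Draw one probe $U_0$. Let $\varphi(t)=F(z+U_0+td)$ for $|t|\le\ell$, and continue $\varphi$ to $\R$ along its tangent lines. On the segment $\|\nabla F-g\|\le C\beta\ell$. By \eqref{Lambda} and \eqref{ruler}, $\varphi'\in[\lambda/2,3\lambda/2]$, and $\varphi'$ is $(C/m)$-Lipschitz. Define
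\[
\Psi=\lambda\varphi^{-1},\qquad G(u)=\Psi(F(z+u)).
\]
Then $\Psi'\in[2/3,2]$, and $\Psi'$ is $C/(m\lambda^2)$-Lipschitz.

Apply Lemma~\ref{affine} at $z$. Its slope satisfies $\|\bar g-g\|\le C\beta\ell$, so $|\ip{\bar g}y|\le2\Lambda/m$ for every increment. Hoeffding's inequality and \eqref{ruler} give $|\ip{\bar g}U|\le C\sqrt\ell\,\lambda$ w.h.p. Hence, when $u$ is a fresh probe or one of the points $U_0+y$, w.h.p.\ $F(z+u)$ is within $C\sqrt\ell\,\lambda$ of $\varphi(0)$. In particular it lies between $\varphi(-\ell)$ and $\varphi(\ell)$. Expanding $\Psi$ at $\varphi(0)$ gives an affine function $A_1$ such that, at these points and at $U_0$,
\begin{equation}\label{nearlin}
|G(u)-A_1(u)|\le C\ell/m\qquad\text{w.h.p.}
\end{equation}

\paragraph{Reading a value.}
Bisect $[-\ell,\ell]$ by comparing $z+u$ with points of the segment at tolerance $s$. The endpoints always satisfy $\varphi(t_-)\le F(z+u)+s$ and $\varphi(t_+)\ge F(z+u)-s$. Since $\lambda\le Ce^{4\ell}$, after $C\ell$ steps we have $|\lambda t_--G(u)|\le3s$. We call $\lambda t_-$ a \emph{reading} of $G(u)$.

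The procedure sees only $t_-$. Everything below is positively homogeneous in the readings, so the unknown factor $\lambda$ does not affect the output. We condition on the construction so far.

\subsection{The regression slope}

\begin{lemma}\label{bias}
There is $\vartheta\in[2/3,2]$ with $\|\E[G(U)W]-\vartheta g\|_*\le C\ell$.
\end{lemma}
\begin{proof}
Let $b=\E\nabla G(U)$ and $\vartheta=\E\Psi'(F(z+U))$. Then $\|b-\vartheta g\|\le C\ell$. Gaussian integration by parts gives $\E[G(U)Z]=\Sigma_1b$.

For an increment $y$, \eqref{Lambda} and \eqref{ruler} give $|\ip{\nabla F(z+u)}y|\le C\lambda(1+\|u\|)/\sqrt m$. By the bounds on $\Psi$, for increments $y,y'$ and $0\le t\le1$,
\[
|\ip{\nabla G(u+ty')-\nabla G(u)}y|\le C(1+\|u\|)^2/m^2 .
\]
Use this once to expand $G(U)$ about $U-y_1$, and once to replace $\E\nabla G(U-y_1)$ by $b$. The result is
\[
\E[G(U)\mid y_1]=\text{const}+\ip b{y_1}+r(y_1),\qquad|r|\le C/m^2 .
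\]
Summing over the $m$ increments gives $\E[G(U)U]=\Sigma b+m\,\E[r(y_1)y_1]$. The covariance of $y_1$ is at most $\Sigma/m$. For $v\in K-K$, Cauchy--Schwarz and Lemma~\ref{width} give
\[
m\,\big|\E[r(y_1)\ip{y_1}{\Sigma^{-1}v}]\big|\le Cm^{-3/2}\|\Sigma^{-1/2}v\|\le C .\qedhere
\]
\end{proof}

\subsection{Estimating the slope}

\paragraph{A preliminary fit.}
Take level-$0$ readings at $U_0$, at every $U_0+y$, and at $\lceil m^2\ell^3\rceil$ fresh probes. Let $\widehat A$ be an affine function that minimizes the largest deviation from these readings, and let $\widehat b$ be its slope. By \eqref{nearlin}, $|\widehat A-A_1|\lesssim1/m$ at all these points. In particular, the slope of $\widehat A-A_1$ has inner product of size $\lesssim1/m$ with every increment.

The vector $(1,\Sigma^{-1/2}U)$ has second moment matrix $I$. Its squared norm is at most $Cm^2\ell$ w.h.p.\ and has second moment at most $Cm^4$. After truncation, matrix Chernoff shows that w.h.p.\ its empirical second moment matrix over the fresh probes is at least $I/2$. So $\E(\widehat A-A_1)(U)^2\lesssim1/m^2$.

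Condition on the fit, and put $\zeta=G-\widehat A$. Bernstein's inequality and \eqref{nearlin} give a number $\bar\zeta\lesssim1/m$ such that $|\zeta(U)|\le\bar\zeta$ w.h.p.\ for a new probe. The bound on $\nabla F$ also gives the crude estimate $\E\zeta(U)^4\le e^{30\ell}$.

\paragraph{Successive halving.}
The estimator is a multilevel Monte Carlo sum \cite{giles} over nested random subsets. Draw new probes $U_t$ for $t\in I_0=\{1,\dots,m^2\}$, and put $\zeta_t=\zeta(U_t)$. For $j=0,\dots,J$, take a level-$j$ reading at each $U_t$ with $t\in I_j$, and subtract $\widehat A(U_t)$ to obtain $V_{j,t}$. Only then, if $j<J$, split $I_j$ into consecutive pairs and keep one index from each pair by a fair coin. The kept indices form $I_{j+1}$. Thus $|I_j|=N_j$, and the sets $I_j$ are independent of the probes.

Write $S_j(V)=N_j^{-1}\sum_{t\in I_j}V_tW_t$. The procedure returns a minimizer over $K$ of $\ip{\widetilde b}\cdot$, where
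\[
\widetilde b=\widehat b+S_0(V_0)+\sum_{j=1}^JS_j(V_j-V_{j-1}).
\]
Let $e_{j,t}$ be $V_{j,t}-\zeta_t$ clipped to $[-3s_j,3s_j]$, or zero if the reading is not taken. W.h.p.\ all readings are taken and none is clipped, and then
\[
\widetilde b-\E[G(U)W]=\big(S_0(\zeta)-\E[\zeta(U)W]\big)+\sum_{j<J}(S_j-S_{j+1})(e_j)+S_J(e_J).
\]
We bound the three parts in turn.

In the first, replace $\zeta$ by its value clipped to $[-\bar\zeta,\bar\zeta]$. W.h.p.\ this leaves $S_0(\zeta)$ unchanged. By Lemma~\ref{width} and H\"older's inequality, it changes the expectation by at most
\[
Cm^{3/2}(\E\zeta^4)^{1/4}\,\P(|\zeta|>\bar\zeta)^{1/4}\le1
\]
in $\|\cdot\|_*$. After clipping, symmetrization and contraction bound the expected norm by $2\bar\zeta\,\omega(m^2)\lesssim1$.

In the second part,
\[
(S_j-S_{j+1})(e_j)=\frac1{N_j}\sum_{\text{pairs }\{t,t'\}}\pm\big(e_{j,t}W_t-e_{j,t'}W_{t'}\big).
\]
The signs are drawn after the errors $e_j$ are fixed. So contraction applies even if the oracle has memory, and bounds the expected norm by $3s_j\,\omega(N_j/2)\lesssim1$.

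The third part has norm at most $3s_J\max_{v\in K-K}m^{-1}\sum_{t\in I_J}|\ip{W_t}v|$. By symmetrization, contraction and Lemma~\ref{width}, the mean of this is at most
\begin{equation}\label{last}
Cs_J\Big(\max_{v\in K-K}\|\Sigma^{-1/2}v\|+\omega(N_J)\Big)\lesssim1 .
\end{equation}

By Markov's inequality and Lemma~\ref{bias}, $\|\widetilde b-\vartheta\nabla F(0)\|_*\lesssim Q$ with conditional probability at least $0.9$. Since $\vartheta\ge2/3$, the output then meets the required bound. Including the coin and the event \eqref{ruler}, the success probability exceeds $1/3$. Each level $j$ has used $\lesssim N_j$ comparisons.

Finally, suppose that $K$ is a ball and $\beta=1$. Then $\|\Sigma^{-1/2}v\|\lesssim m$ on $K-K$, so the argument for \eqref{last} holds with $J$ replaced by $0$. Tolerance $s_0$ also suffices in \eqref{orient}, where it is absorbed by the term $C\beta\ell/m$. \qed

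\end{document}
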